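# The Price of Determinizing Probabilistic Data: A Trichotomy for Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

Uncertain data is often made deterministic before it is queried: some of the possible facts are kept and the probabilities are discarded. We determine how much answer quality this can cost. We consider self-join-free conjunctive queries over mutually independent probabilistic relations, and measure quality by the pooled F-measure, that is, the F-measure of the expected counts. Suppose that the probabilistic data admits an answer of quality $\theta$. A system may store a fixed number $m$ of deterministic copies and merge their query results by any Boolean rule. We show that, as $\theta\to0$, the best quality it can guarantee takes one of three forms. It is $\theta$ if one atom contains all output variables. For the other head-dominated queries it is $\Theta\big(\theta(\log\log\frac1\theta/\log\frac1\theta)^{r-1}\big)$, where $r$ is the number of maximal sets of output variables occurring together in an atom. For all remaining queries it is $\Theta(\theta^{1+1/m})$. The impossibility results use tuple-independent data. They also hold for the expected F-measure, as do the lossless case and the tight bound $\Theta(\theta^2)$ for one copy in the third case.

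Categories and Subject Descriptors: H.2.4 [Database Management]: Systems—*Query processing*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Determinization, Probabilistic Data, Result Quality, F-measure, Head Domination

## 1. INTRODUCTION

Information extractors, entity resolvers and speech recognizers produce candidate facts together with probabilities. There are two ways to turn such output into the plain set of tuples that a user expects from a query:

1. *Query, then decide.* Keep the probabilities, evaluate the query on the probabilistic data, and select the best answer set.
2. *Decide, then query.* Select the facts to keep, load them into an ordinary database, and run the query there. This is called *determinization*.

The second way needs no special infrastructure. A main argument for probabilistic databases is that the first gives better answers. Nuray-Turan et al. [2012] compared the two for selection queries. Their MoE algorithm is of the first kind, while their Top-K, attribute threshold and Attribute-MoE strategies are of the second. MoE performed best in their experiments, but experiments cannot exclude that a better determinization would close the gap. This leads to the question: *How much quality must every determinization give up, and for which queries?*

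We answer this question, in the worst case, for all self-join-free conjunctive queries over mutually independent relations. A determinization may keep any subset of the possible facts, but may not invent new ones. It may know the query and use unlimited computation. It may also store $m$ different copies and merge their results by a Boolean rule. Quality is the pooled F-measure, which is the estimate maximized by the Basic-MoE algorithm of Nuray-Turan et al. Let $\theta$ be the quality available from the probabilistic data. Our **main contributions** are:

- A trichotomy that gives the quality that can be guaranteed, up to a constant factor, for each fixed query and each fixed $m$ as $\theta\to0$ (Table I and Section 2.5).
- Matching bounds for head-dominated queries. These lose at most a polylogarithmic factor, and a fixed number of additional copies does not change its order (Section 3).
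- A sampling strategy that attains quality $\Omega(\theta^{1+1/m})$, and a proof that this order is optimal for every query that is not head-dominated. For such queries and $m=1$, no method has a better worst-case order than keeping one random world (Section 4).
- Tight bounds for workloads of object selection queries on objects with probabilistic attributes (Section 5).

| Class | Example | Guaranteed quality with $m$ copies |
|---|---|---|
| Guarded | $Q(x)\leftarrow R(x,z),S(z)$ | $\theta$ |
| Head-dominated, not guarded | $Q(x,y,z)\leftarrow R(x,z),S(z,y)$ | $\Theta(\theta/\kappa^{r-1})$ |
| Not head-dominated | $Q(x,y)\leftarrow R(x,z),S(z,y)$ | $\Theta(\theta^{1+1/m})$ |

Table I. The trichotomy for the pooled F-measure. Here $\kappa=\log\frac1\theta/\log\log\frac1\theta$, and $r=2$ in the second example.

All impossibility results in the trichotomy also hold for the expected F-measure. For that measure we prove matching guarantees only in the first row, and in the third row with $m=1$.

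Section 2 defines the problem and states the main theorems. Sections 3 and 4 prove them, and Section 5 treats object selection. Section 6 discusses related work, and Section 7 concludes.

## 2. PRELIMINARIES

We introduce notation in Section 2.1, the quality metrics in Section 2.2, and the problem in Section 2.3. Section 2.4 examines two basic solutions, and Section 2.5 states the results.

### 2.1 Notation

A *self-join-free conjunctive query* has the form
$$Q(Y)\leftarrow R_1(X_1),\dots,R_k(X_k),$$
where the relation names are distinct, each $X_i$ is a list of distinct variables, and $Y\subseteq\bigcup_iX_i$. The variables in $Y$ are the *head* (output) variables, and the others are *existential*. Results are sets. Unless stated otherwise, "query" means a query of this form.

A *probabilistic database* is a random finite database $W=(W_1,\dots,W_k)$ with finitely many possible values, called *worlds*. We assume that the relations $W_1,\dots,W_k$ are mutually independent. Facts within one relation may be correlated arbitrarily, so mutually exclusive attribute values are allowed. The database is *tuple-independent* if all its facts are independent.

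Let $U$ be the set of facts of positive probability. The ground truth answer is $G=Q(W)$, and the *candidates* are the tuples of $T=Q(U)$. We write
$$p_t=\mathbb P(t\in G),\qquad p(A)=\sum_{t\in A}p_t,\qquad \mu=p(T)=\mathbb E|G|,$$
and assume $\mu>0$. We put $[N]=\{1,\dots,N\}$. For a vector $i$ of nonnegative integers, $|i|$ is the sum of its entries.

### 2.2 Quality Metrics

The F-measure of an answer $A$ is $F(A,G)=2|A\cap G|/(|A|+|G|)$, with $F(\emptyset,\emptyset)=1$. Its *pooled* and *expected* versions are
$$\hat F(A)=\frac{2p(A)}{|A|+\mu},\qquad \bar F(A)=\mathbb E\,F(A,G).$$
The pooled measure is the limit of the micro-averaged F-measure over independent repetitions. For nonempty $A$, it is the harmonic mean of the *precision* $p(A)/|A|$ and the *recall* $p(A)/\mu$. Both measures are maximized by subsets of $T$. They are close when $|G|$ is concentrated.

**Lemma 1.** For every $A$, $\;|\bar F(A)-\hat F(A)|\le\sqrt{\operatorname{Var}|G|}/\mu$.

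*Proof.* For $A\ne\emptyset$,
$$\Big|F(A,G)-\frac{2|A\cap G|}{|A|+\mu}\Big|=F(A,G)\,\frac{\big||G|-\mu\big|}{|A|+\mu}\le\frac{\big||G|-\mu\big|}{\mu}.$$
For $A=\emptyset$ the left side is $1[G=\emptyset]$, which obeys the same bound. Take expectations and apply the Cauchy–Schwarz inequality. □

The next lemma says that a good answer requires enough mass on likely tuples.

**Lemma 2.** Suppose that $\hat F(A)\ge\theta$ for some $A$. Let $\tau=\theta/2$ and $H=\{t:p_t\ge\tau\}$. Then $p(H)\ge\tau\mu$.

*Proof.* The hypothesis says that $\sum_{t\in A}(p_t-\tau)\ge\tau\mu$. The left side is at most $p(H)$. □

### 2.3 Problem Definition

An *$m$-determinization* consists of databases $D_1,\dots,D_m\subseteq U$ and a rule $\psi:\{0,1\}^m\to\{0,1\}$ with $\psi(0,\dots,0)=0$. Its answer is
$$\big\{t:\ \psi\big(1[t\in Q(D_1)],\dots,1[t\in Q(D_m)]\big)=1\big\}.$$
Union, intersection, difference and majority vote are such rules. A copy need not be a possible world. As in Top-K strategies, it may keep several alternatives of one attribute.

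Let $\mathrm{OPT}$ be the maximum of $\hat F$ over all answers, and $\mathrm{DET}_m$ its maximum over the answers of $m$-determinizations. Our goal is to determine
$$g_{Q,m}(\theta)=\inf\{\mathrm{DET}_m:\ \mathrm{OPT}\ge\theta\},$$
where the infimum ranges over all probabilistic databases. We define $\bar g_{Q,m}$ in the same way using $\bar F$.

*Example 2.3.1.* Let $Q(x,y)\leftarrow R(x),S(y)$. Each relation contains $a$ with probability 1 and $b$ with probability $1/2$. The best answer is $\{(a,a),(a,b),(b,a)\}$, so $\mathrm{OPT}=16/21$. A single database that returns these tuples also returns $(b,b)$, and $\mathrm{DET}_1=18/25$. The union of two copies' results recovers the best answer. □

### 2.4 Basic Solutions

*Thresholding* keeps the facts whose probabilities exceed a common cutoff. It gives no guarantee, even with the best cutoff.

*Example 2.4.1.* Let $Q(x)\leftarrow R(x,z)$, with independent facts of probability $n^{-2}$. One value of $x$ occurs in $n^4$ facts, and $n$ other values occur in one fact each. Then $\mathrm{OPT}\to1$ as $n\to\infty$. A cutoff keeps all facts or none, and in both cases the quality tends to 0. □

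*Sampling* keeps one random world. It always retains the square of the optimum. This follows quickly from the known positive semidefiniteness of the Dice coefficient [Gower and Legendre 1986], in the spirit of the nearest-neighbor bound of Cover and Hart [1967].

**Lemma 3.** Let $G$ be any random subset of a finite set with $\mu>0$, and let $G'$ be an independent copy. For every $A$,
$$\mathbb E\,\hat F(G')\ge\hat F(A)^2\qquad\text{and}\qquad\mathbb E\,\bar F(G')\ge\bar F(A)^2.$$

*Proof.* We have $\hat F(A)^2\le p(A)^2/(|A|\mu)\le\sum_tp_t^2/\mu=\mathbb E\hat F(G')$ for $A\ne\emptyset$, and $\hat F(\emptyset)=0$.

For the second claim, associate with each nonempty $A$ the function $\phi_A(t,u)=\sqrt2\,1[t\in A]\,u^{|A|-1/2}$, where $u\in[0,1]$. Inner products sum over $t$ and integrate over $u$. Adjoin a unit vector $\phi_\emptyset$ orthogonal to all these functions. Then $\langle\phi_A,\phi_{A'}\rangle=F(A,A')$, so
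$$\bar F(A)^2=\langle\phi_A,\mathbb E\phi_G\rangle^2\le\|\mathbb E\phi_G\|^2=\mathbb E\bar F(G').\qquad\square$$

### 2.5 Overview of the Results

Let $Y_1,\dots,Y_r$ be the distinct inclusion-maximal sets among $X_1\cap Y,\dots,X_k\cap Y$. The query is *guarded* if $r=1$, that is, if one atom contains all head variables.

Connect two atoms when they share an existential variable, and call the resulting connected groups of atoms *components*. Following Kimelfeld et al. [2012], $Q$ is *head-dominated* if, for each component, some atom of $Q$ contains all head variables of that component. Guarded queries are head-dominated, and so are queries without existential variables.

**Theorem 1.** Fix a self-join-free conjunctive query $Q$ and an integer $m\ge1$. Let $\kappa=\log(1/\theta)/\log\log(1/\theta)$. For mutually independent relations and the pooled F-measure:

1. If $Q$ is guarded, then $\mathrm{DET}_m=\mathrm{OPT}$ on every database.
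2. If $Q$ is head-dominated and not guarded, then $g_{Q,m}(\theta)=\Theta(\theta/\kappa^{r-1})$ as $\theta\to0$.
3. If $Q$ is not head-dominated, then $g_{Q,m}(\theta)=\Theta(\theta^{1+1/m})$ as $\theta\to0$.

The constants depend only on $Q$ and $m$. The same bounds hold when the infimum is restricted to tuple-independent databases.

**Theorem 2.** In the same setting, for the expected F-measure:

1. If $Q$ is guarded, then one copy attains the optimum on every database.
2. If $Q$ is not guarded, then $\theta^2\le\bar g_{Q,m}(\theta)=O(\theta/\kappa^{r-1})$.
3. If $Q$ is not head-dominated, then $\bar g_{Q,m}(\theta)=O(\theta^{1+1/m})$ and $\bar g_{Q,1}(\theta)=\Theta(\theta^2)$.

Thus, under either measure, a fixed number of copies guarantees a constant fraction of the optimum exactly when the query is guarded.

*Remark 1.* The Jaccard coefficient and the weighted measure $F_\alpha$, for fixed $\alpha>0$, are within constant factors of $F$. The orders of growth in both theorems are therefore the same for these metrics.

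## 3. HEAD-DOMINATED QUERIES

In Section 3.1 we construct a determinization by choosing one threshold for each set $Y_j$. Section 3.2 develops a tool used in both impossibility proofs, and Section 3.3 shows that the construction has optimal order.

### 3.1 Choosing Thresholds

A *box* is a set of the form $\{t\in T:\ t[Y_j]\in B_j\text{ for }j=1,\dots,r\}$, where $t[Y_j]$ is the projection of $t$ and the sets $B_j$ are arbitrary.

**Lemma 4.** Every box equals $Q(D)$ for some $D\subseteq U$. In particular, if $Q$ is guarded, then every subset of $T$ has this form.

*Proof.* For each $j$, choose an atom whose set of head variables is $Y_j$, and delete those of its facts whose projection is not in $B_j$. Since no relation name is repeated, a derivation of $t$ survives exactly when $t$ lies in the box. □

**Theorem 3.** Let $Q$ be head-dominated with $r\ge2$, and suppose that $\mathrm{OPT}\ge\theta>0$. Let $K$ be the least positive integer with $K^K>2/\theta$. Then $\mathrm{DET}_1\ge\theta/(2K^{r-1})$.

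*Proof.* A tuple $t$ belongs to $G$ exactly when every component is satisfied at $t$. These events are independent, because components use disjoint relations. The head variables of each component lie in some $Y_j$. Grouping the components accordingly gives
$$p_t=P_1(t)\cdots P_r(t),$$
where $P_j(t)\in[0,1]$ depends only on $t[Y_j]$.

Take $\tau$ and $H$ from Lemma 2. For $i\in\{0,\dots,K-1\}^{r-1}$, define the box
$$A_i=\big\{t\in T:\ P_j(t)\ge K^{-i_j-1}\text{ for }j<r,\quad P_r(t)\ge\tau K^{|i|}\big\}.$$
Every $t\in A_i$ has $p_t\ge\tau K^{-(r-1)}$.

These boxes cover $H$. Indeed, if $t\in H$, then $P_j(t)\ge\tau>K^{-K}$. For each $j<r$ there is therefore an $i_j\in\{0,\dots,K-1\}$ with $K^{-i_j-1}<P_j(t)\le K^{-i_j}$. It follows that $P_r(t)\ge\tau K^{|i|}$.

By Lemma 2, some box satisfies $p(A_i)\ge\tau\mu K^{-(r-1)}$. Its precision and recall are both at least $\tau K^{-(r-1)}$, and Lemma 4 realizes it. □

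### 3.2 Quasirandom Labels

Let $V$ be a nonempty finite set of variables. Consider the functions on $[N]^V$ of the form $\prod_{y\in V}h_y$, where $h_y$ takes values in $[-1,1]$ and does not depend on $y$. Let $\mathcal C_V$ be their convex hull. This class contains the constants in $[-1,1]$ and is closed under multiplication.

The next lemma is the standard fact that a random function has small discrepancy on cylinder intersections; see Babai et al. [1992] for these notions. We write $\mathbb E_u$ for a uniform average. All $o(\cdot)$ terms refer to $N\to\infty$ with the other parameters fixed.

**Lemma 5.** For every distribution $\pi$ on a finite set $\Sigma$, there are labelings $\sigma:[N]^V\to\Sigma$ such that
$$\max_{s\in\Sigma}\ \sup_{h\in\mathcal C_V}\big|\mathbb E_u\big[(1[\sigma(u)=s]-\pi(s))\,h(u)\big]\big|=o(1).\tag{1}$$

*Proof.* The average is affine in each value of each $h_y$. It thus suffices to consider products of $\pm1$-valued factors, of which there are at most $2^{|V|N^{|V|-1}}$. Draw the labels independently from $\pi$. For fixed $s$ and $h$, Hoeffding's inequality bounds the probability of a deviation above $\varepsilon$ by $2\exp(-2\varepsilon^2N^{|V|})$. Take $\varepsilon=N^{-1/3}$ and apply the union bound. □

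We call such labelings *quasirandom*. We now show that a box gains nothing from looking at tuples beyond their labels. The proof uses the polynomial approximation argument of the dense model theorem [Green and Tao 2008; Reingold et al. 2008; Gowers 2010].

**Lemma 6.** Let $r\ge2$ and $T=[N]^Y$. Let $\sigma_j:[N]^{Y_j}\to\Sigma_j$ be quasirandom for $\pi_j$. Put $\sigma(t)=(\sigma_j(t[Y_j]))_{j\le r}$ and $\pi=\pi_1\times\dots\times\pi_r$. For uniform $t\in T$, the distribution of $\sigma(t)$ tends to $\pi$. Moreover, for each fixed real function $\omega$ on label vectors, uniformly over boxes $A$,
$$\mathbb E_t\big[1[t\in A]\,\omega(\sigma(t))\big]\le\max_{I_1\subseteq\Sigma_1,\dots,I_r\subseteq\Sigma_r}\ \sum_{i\in I_1\times\dots\times I_r}\pi(i)\,\omega(i)+o(1).\tag{2}$$

*Proof.* For $l\ne j$, the set $Y_l$ omits some variable of $Y_j$. This has the following consequence.

(∗) Once the variables outside $Y_j$ are fixed, any product of $[-1,1]$-valued functions of the projections $t[Y_l]$, $l\neq j$, belongs to $\mathcal C_{Y_j}$.

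By (∗) and (1), the factors in $\mathbb E_t\prod_j1[\sigma_j=i_j]$ can be replaced one at a time by $\pi_j(i_j)$, with error $o(1)$. This proves the first claim.

Let the box $A$ be given by $B_1,\dots,B_r$, and put $f_{j,s}=1_{B_j}\cdot1[\sigma_j=s]$. The left side of (2) equals
$$\Lambda=\mathbb E_t\sum_i\omega(i)\prod_jf_{j,i_j}(t[Y_j]).$$
We replace the families $(f_{j,s})_s$ for $j=1,\dots,r$ in turn, keeping all values in $[0,1]$.

At step $j$, average over the variables outside $Y_j$ to write $\Lambda=\sum_s\mathbb E_u[f_{j,s}(u)h_s(u)]$, where $u\in[N]^{Y_j}$. By (∗), $h_s/M\in\mathcal C_{Y_j}$ for $M=1+\sum_i|\omega(i)|$. Every power of $h_s/M$ is then also in $\mathcal C_{Y_j}$. The function $x^+=\max(x,0)$ is a uniform limit of polynomials on $[-1,1]$. Hence (1) gives, uniformly in $h_s$,
$$\mathbb E_u[f_{j,s}h_s]\le\mathbb E_u\big[1[\sigma_j=s]\,h_s^+\big]=\pi_j(s)\,\mathbb E_u[h_s^+]+o(1).$$
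Replacing each $f_{j,s}$ by $\pi_j(s)1[h_s>0]$ therefore decreases $\Lambda$ by at most $o(1)$.

After $r$ steps, every $f_{j,s}$ takes only the values $0$ and $\pi_j(s)$. For each fixed $t$, the sum inside $\Lambda$ is then one of the sums on the right side of (2). □

### 3.3 A Matching Bound

**Theorem 4.** Fix a query with $r\ge2$ and an integer $m\ge1$. For every sufficiently small $\theta$, there is a tuple-independent database on which some answer has quality at least $\theta$, while every $m$-determinization has quality $O(\theta/\kappa^{r-1})$. This holds for both $\hat F$ and $\bar F$.

*Proof.* We first design a weighted grid of labels and then turn it into a database.

*The grid.* Put $K=\binom{L+r-1}{r-1}$, where $L$ is the largest integer for which $K^L\le1/(2\theta)$. Then $L=\Theta(\kappa)$ and $K=\Theta(\kappa^{r-1})$. We may assume that $K\ge2^r$. Let $\gamma=2\theta K^L\le1$.

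Each of the $r$ coordinates has labels $0,\dots,L$, where label $s$ has weight $(2K)^s$. The first coordinate has an additional *filler* label $L+1$, whose weight is chosen below. The weight of a label vector $i$ is the product of the weights of its entries, and its probability is $p(i)=\gamma K^{-|i|}$. The *size* of a set of vectors is its total weight. Its *mass* is the total of weight times probability.

There are $K$ vectors with $|i|=L$. Each has probability $2\theta$, and together they have size $S=K(2K)^L$. The vectors without filler have mass
$$\gamma(2^{L+1}-1)^r\le K^{L+1}\le S.$$
Choose the weight of the filler so that the total mass is exactly $S$.

Let $\lambda=2^{r+1}\theta/K$. We claim that every product set $I=I_1\times\dots\times I_r$ satisfies
$$\operatorname{mass}(I)-\lambda\operatorname{size}(I)\le\lambda S.\tag{3}$$
Vectors with filler have probability at most $2\theta/K\le\lambda$, so removing the filler from $I_1$ cannot decrease the left side. We may thus assume that $I$ is nonempty and has no filler. With $u_j=\max I_j$,
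$$\operatorname{mass}(I)\le\gamma2^{r+|u|},\qquad\operatorname{size}(I)\ge(2K)^{|u|}.$$
If $|u|\le L$, then $\operatorname{mass}(I)\le\gamma2^{r+L}=\lambda S$. If $|u|>L$, then $\operatorname{mass}(I)\le2^r\gamma K^{-L-1}\operatorname{size}(I)=\lambda\operatorname{size}(I)$. This proves (3).

*The database.* Let $\pi_j$ be proportional to the weights in coordinate $j$, and take quasirandom labelings $\sigma_j$ of $[N]^{Y_j}$. Head variables range over $[N]$, and existential variables take one fixed value. Let $U$ contain all facts obtained in this way, so that $T=[N]^Y$.

For each $j$, choose one atom whose set of head variables is $Y_j$. Its fact with projection $u$ has probability $K^{-\sigma_j(u)}$, multiplied by $\gamma$ when $j=1$. All other facts are certain, and all facts are independent. Then $p_t=p(\sigma(t))$.

Let $Z$ be the total weight of the grid. By Lemma 6, $\mu/|T|\to S/Z$, and the answer $\{t:|\sigma(t)|=L\}$ has pooled quality $2\theta+o(1)$.

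*Determinizations.* For every $D\subseteq U$, the result $Q(D)$ is a box, since each atom constrains only a projection contained in some $Y_j$. The sets that define $m$ boxes divide each $[N]^{Y_j}$ into at most $2^m$ parts. The answer $A$ of an $m$-determinization is therefore a disjoint union of at most $2^{mr}$ boxes. Apply (2) and (3) to each of them, with $\omega(i)=p(i)-\lambda$. This gives
$$p(A)-\lambda|A|\le2^{mr}(\lambda+o(1))\,\mu,$$
and hence $\hat F(A)\le2^{mr+1}\lambda+o(1)$. For large $N$ this is $O(\theta/K)$.

Finally, the events $t\in G$ and $t'\in G$ are independent unless $t$ and $t'$ agree on some $Y_j$. Thus $\operatorname{Var}|G|\le r|T|^2/N=o(\mu^2)$, and Lemma 1 transfers both estimates to $\bar F$. □

## 4. QUERIES WITHOUT HEAD DOMINATION

Without head domination, $p_t$ need not factor over the sets $Y_j$. In Sections 4.1 and 4.2 we use sampling in place of thresholds. In Section 4.3 we prove that the resulting exponent is optimal.

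### 4.1 Oversampling Relations

Intersecting the results of $m$ sampled worlds keeps a tuple with probability $p_t^m$. This improves precision but damages recall. We would like each copy to return tuples more often, while keeping their chances roughly proportional to $p_t$. To achieve this we replace each relation by a union of independent samples. Different tuples may need different relations to be oversampled. The next lemma shows that a short list of choices serves all tuples.

Let $\xi_1,\dots,\xi_k$ be independent random variables with finite ranges, let $\Phi$ be a set of $k$-tuples, and let $b\ge1$ be an integer. For a vector $e$ of $k$ nonnegative integers, draw $b^{e_j}$ independent copies of each $\xi_j$. Let $h_e(\Phi)$ be the probability that some choice of one copy per coordinate forms a tuple in $\Phi$.

**Lemma 7.** Let $n\ge0$ be an integer and $p=\mathbb P((\xi_1,\dots,\xi_k)\in\Phi)$. If $p\le b^{-(n+k-1)}$, then
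$$\sum_{|e|=n}h_e(\Phi)\ge2^{-k}b^np.$$
For $n=0$ the conclusion holds for every $p$.

*Proof.* For $n=0$ the sum equals $p$. In general we use induction on $k$ and the inequality
$$1-(1-x)^a\ge ax/2\qquad(a\ge1,\ 0\le ax\le1).\tag{4}$$
The case $k=1$ is (4).

For $k\ge2$, let $\Phi_x$ be the section of $\Phi$ with last coordinate $x$, and let $p(x)$ be its probability. Assign $x$ to the class $C_i$, where $i$ is the largest index in $\{1,\dots,n\}$ with $p(x)\le b^{-(i+k-2)}$. If there is no such index, assign $x$ to $C_0$. By induction,
$$\sum_{|e'|=i}h_{e'}(\Phi_x)\ge2^{-(k-1)}b^ip(x)\qquad\text{for }x\in C_i.\tag{5}$$

If $i<n$, then $p(x)>b^{-(i+k-1)}$ on $C_i$. Markov's inequality gives $\mathbb P(\xi_k\in C_i)\le pb^{i+k-1}\le b^{i-n}$. The bound $b^{i-n}$ also holds for $i=n$.

Draw $b^{n-i}$ copies of $\xi_k$. By (4), at least one lies in $C_i$ with probability at least $\frac12b^{n-i}\mathbb P(\xi_k\in C_i)$. The first such copy is distributed as $\xi_k$ conditioned on $C_i$, independently of the other coordinates. Hence
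$$h_{(e',\,n-i)}(\Phi)\ge\tfrac12\,b^{n-i}\,\mathbb E\big[1[\xi_k\in C_i]\,h_{e'}(\Phi_{\xi_k})\big].$$
Sum over $|e'|=i$ using (5), and then sum over $i=0,\dots,n$. □

### 4.2 The Oversample-and-Intersect Strategy

Let $k\ge2$ and $\tau=\theta/2$, and set
$$n=(k-1)(m^2-1),\qquad b=\big\lfloor\tau^{-1/((k-1)m^2)}\big\rfloor.$$
The strategy builds each of the $m$ copies independently, as follows:

1. Choose $e$ uniformly among the vectors of $k$ nonnegative integers with $|e|=n$.
2. Let the $j$-th relation be the union of $b^{e_j}$ independent samples of $W_j$.

The answer is $A=Q(D_1)\cap\dots\cap Q(D_m)$. Building the copies does not use the join conditions or the head of the query.

**Theorem 5.** For all $k\ge2$ and $m\ge1$ there is a constant $c_{k,m}>0$ with the following property. For every query with $k$ atoms and every database with $\mathrm{OPT}\ge\theta>0$, the strategy satisfies
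$$\frac{2\,\mathbb E\,p(A)}{\mathbb E|A|+\mu}\ge c_{k,m}\,\theta^{1+1/m}.$$
Consequently, $\mathrm{DET}_m\ge c_{k,m}\theta^{1+1/m}$.

*Proof.* Fix a candidate $t$. Let $\Phi$ be the set of worlds that return $t$, and put $s_t=\mathbb P(t\in Q(D_1))$. A derivation uses one fact from each relation, so $s_t$ is the average of $h_e(\Phi)$ over $|e|=n$, with $\xi_j=W_j$. The union bound gives
$$s_t\le b^np_t.\tag{6}$$

Now let $t\in H$, so that $p_t\ge\tau$. Attach an independent coin with success probability $\tau/p_t$ to the first coordinate, and require it to succeed. This shrinks $\Phi$ to an event of probability $\tau\le b^{-(n+k-1)}$. Lemma 7 gives
$$s_t\ge c\,b^n\tau,\qquad\text{where }c=2^{-k}\Big/\binom{n+k-1}{k-1}.\tag{7}$$

Define
$$\rho=(cb^n\tau)^m,\qquad f=\tfrac14(c2^{-n})^m\tau^{1+1/m}.$$
Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $b^n\tau\ge2^{-n}\tau^{1/m^2}$. Also, $(c2^{-n})^m\le c$. It follows that
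$$f\le\tau/2,\qquad f\le\rho\tau/4,\qquad b^{nm}f^m\le\rho\tau/4.\tag{8}$$

Consider $\mathbb E[p(A)-f|A|]=\sum_ts_t^m(p_t-f)$. By (7), (8) and Lemma 2, the tuples in $H$ contribute at least $\rho\,p(H)/2\ge\rho\tau\mu/2$. Only tuples with $p_t<f$ contribute negative terms. By (6) and (8), these terms have total absolute value at most
$$f\sum_{p_t<f}(b^np_t)^m\le b^{nm}f^m\mu\le\rho\tau\mu/4.$$
Therefore $\mathbb E[p(A)-f|A|]\ge\rho\tau\mu/4\ge f\mu$. This bounds the ratio in the theorem from below by $2f$. It also shows that some outcome has $\hat F(A)\ge2f$. □

### 4.3 A Matching Bound

We construct a database with *good* candidates, which have many derivations, and *bad* candidates, which have about $q$ times fewer. To return a good candidate, each copy needs only one derivation of it. We arrange that no $m$ derivations distinguish it from about $q-1$ bad candidates.

To this end, each candidate hides a vector in $\mathbb F_q^{m+1}$, and each derivation reveals one linear equation that the vector satisfies. Good candidates hide the zero vector, and any $m$ equations leave at least a line of solutions.

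**Theorem 6.** Let $Q$ be a query that is not head-dominated, let $m\ge1$, and let $0<\theta\le2^{-m}/3$. There is a tuple-independent database, with only one uncertain relation, on which some answer has quality at least $\theta$, while every $m$-determinization has quality at most $37\,\theta^{1+1/m}$. This holds for both $\hat F$ and $\bar F$.

*Proof.* Choose a component $C$ whose head variables $y_1,\dots,y_d$ do not all occur in any one atom of $Q$. Then $C$ has at least two atoms, so each of its atoms contains an existential variable. By Bertrand's postulate, there is a prime $q$ with
$$\tfrac12(3\theta)^{-1/m}\le q\le(3\theta)^{-1/m}.\tag{9}$$
Let $\mathcal P$ contain one nonzero vector from each one-dimensional subspace of $\mathbb F_q^{m+1}$. Let $\sigma:[N]^d\to\mathbb F_q$ be quasirandom for the uniform distribution.

*Arrays and witnesses.* Consider the arrays $t$ with entries in $[N]$, with $d$ rows, and with columns $t_a\in[N]^d$ indexed by $a\in\mathcal P$. Define
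$$v(t)=\sum_{a\in\mathcal P}\sigma(t_a)\,a.$$
Call $t$ good if $v(t)=0$, and bad otherwise.

A *witness* $z$ consists of a *color* $\ell\in\mathcal P$ and a value $z_a\in[N]^d$ for each column $a$ with $\ell\cdot a\ne0$, subject to
$$\sum_{a:\ \ell\cdot a\ne0}\sigma(z_a)\,(\ell\cdot a)=0.$$
It is a witness *of $t$* if $t_a=z_a$ in all these columns. Thus $t$ has exactly one witness of color $\ell$ if $\ell\cdot v(t)=0$, and none otherwise. A good array has $|\mathcal P|=(q^{m+1}-1)/(q-1)$ witnesses. A bad array has $(q^m-1)/(q-1)$ witnesses, which is at least 1 and less than $|\mathcal P|/q$.

*The database.* For each array $t$ and each witness $z$ of $t$, define an assignment $\nu_{t,z}$. It maps $y_j$ to the $j$-th row of $t$, all existential variables of $C$ to $z$, and all other variables to one fixed constant. Let $U$ consist of the facts used by these assignments.

No other assignment satisfies the query body in $U$. Indeed, the existential variables within each atom of $C$ must be equal, so by connectivity they all take one value $z$. Each $y_j$ occurs in an atom together with such a variable, so the row $y_j$ agrees with $z$ in the columns that $z$ records. Hence $z$ is a witness of the array formed by these rows. We can therefore identify $T$ with the set of all arrays. Let $T_0$ be the set of good ones.

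Choose one atom of $C$. Make its facts independent, each with probability $\delta$, where $1-(1-\delta)^{|\mathcal P|}=\theta$. All other facts are certain. Distinct witnesses use distinct uncertain facts, so
$$p_t=\theta\ \text{ for good }t,\qquad \delta\le p_t\le1-(1-\theta)^{1/q}\le2\theta/q\ \text{ for bad }t.\tag{10}$$
In particular, $\mu\ge\delta|T|$, and $\delta$ does not depend on $N$.

*An answer of quality $\theta$.* The column labels of a uniform array are independent and asymptotically uniform. Since $\mathcal P$ spans $\mathbb F_q^{m+1}$, we have $|T_0|/|T|\to q^{-m-1}$. The answer $T_0$ has precision $\theta$. By (9) and (10), its recall tends to a limit that is at least
$$\frac{1}{1+2q^m}>\frac1{3q^m}\ge\theta.$$
Thus $\hat F(T_0)$ tends to a limit strictly greater than $\theta$.

*Determinizations.* Let $A$ be the answer of $(D_1,\dots,D_m,\psi)$. We claim that, uniformly over all determinizations,
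$$|A\cap T_0|\le|A|/q+o(|T|).\tag{11}$$
Say that $D_c$ *derives $t$ through $z$* if it contains all facts used by $\nu_{t,z}$. For $a\in\mathcal P$, let $\beta^a_c(t)$ indicate that $D_c$ derives $t$ through a witness whose color $\ell$ satisfies $\ell\cdot a=0$. Define
$$A_a=\big\{t:\ v(t)\in\operatorname{span}(a)\ \text{ and }\ \psi(\beta_1^a(t),\dots,\beta_m^a(t))=1\big\}.$$
These sets have three properties.

(i) *The sets $A_a\setminus T_0$ are disjoint subsets of $A\setminus T_0$.* A nonzero $v(t)$ lies in $\operatorname{span}(a)$ for exactly one $a$. Every witness of $t$ then has a color orthogonal to $a$, so $\beta_c^a(t)=1[t\in Q(D_c)]$ for all $c$.

(ii) *Every $t\in A\cap T_0$ lies in some $A_a$.* For each copy that returns $t$, choose one witness through which it does so. This gives at most $m$ colors, and some $a\in\mathcal P$ is orthogonal to all of them. For this $a$ we again have $\beta_c^a(t)=1[t\in Q(D_c)]$ for all $c$.

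(iii) *For each $a$, $\;|A_a\cap T_0|=|A_a|/q+o(|T|)$.* Fix all columns except $t_a$, and call the resulting $N^d$ arrays a fiber. On this fiber, $v(t)=v_0+\sigma(t_a)a$ for a fixed $v_0$. If $v_0\notin\operatorname{span}(a)$, the fiber does not meet $A_a$. Otherwise, $t$ is good exactly when $\sigma(t_a)$ takes one particular value $s$.

In the latter case, let $\ell$ be a color orthogonal to $a$. Witnesses of color $\ell$ do not record column $a$, so all arrays of the fiber have the same witness $z$ of this color. The indicator that $D_c$ derives $t$ through $z$ is a product with one factor per atom. Every atom omits some $y_j$, so its factor does not depend on the $j$-th entry of $t_a$. As a function of $t_a$, this indicator therefore belongs to $\mathcal C_V$, where $V=\{y_1,\dots,y_d\}$.

On the fiber, membership in $A_a$ is a Boolean function of at most $m|\mathcal P|$ such indicators. Write it as a multilinear polynomial. The absolute values of its coefficients sum to at most $3^{m|\mathcal P|}$, and each monomial belongs to $\mathcal C_V$. By (1),
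$$\mathbb E_{t_a}\big[(1[\sigma(t_a)=s]-1/q)\,1[t\in A_a]\big]=o(1),$$
uniformly over fibers and determinizations. Summing over the fibers proves (iii).

Applying (ii), (iii) and (i), in this order, gives
$$(q-1)|A\cap T_0|\le(q-1)\sum_a|A_a\cap T_0|=\sum_a|A_a\setminus T_0|+o(|T|)\le|A\setminus T_0|+o(|T|),$$
which is (11).

By (10) and (11), $p(A)\le3\theta|A|/q+o(|T|)$. Using $\mu\ge\delta|T|$ and (9), we obtain
$$\hat F(A)\le6\theta/q+o(1)\le36\,\theta^{1+1/m}+o(1).$$

*The expected measure.* The events $t\in G$ and $t'\in G$ are independent unless $t$ and $t'$ share a witness. In that case they agree in at least one column. Hence $\operatorname{Var}|G|\le|\mathcal P||T|^2/N^d=o(\mu^2)$. By Lemma 1, our estimates for $T_0$ and $A$ also hold for $\bar F$. A sufficiently large $N$ completes the proof. □

*Remark 2.* The constant 37 does not depend on $m$. For a query that is not head-dominated, retaining a fixed fraction of the optimum on all databases with optimum at least $\theta$ therefore requires $\Omega(\log(1/\theta))$ copies.

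### 4.4 Completing the Classification

*Proof of Theorems 1 and 2.* Part 1 of both theorems follows from Lemma 4. Part 2 of Theorem 1 follows from Theorems 3 and 4, since $\mathrm{DET}_m\ge\mathrm{DET}_1$ and the integer $K$ of Theorem 3 is $\Theta(\kappa)$. Part 3 follows from Theorems 5 and 6. Parts 2 and 3 of Theorem 2 follow from Lemma 3 and Theorems 4 and 6. The databases constructed in Theorems 4 and 6 are tuple-independent. □

## 5. OBJECT SELECTION QUERIES

We now return to the setting of Nuray-Turan et al. [2012]. Each object has attributes, and each attribute takes one of several possible tags as its value. An AND query selects the objects that carry all of its terms, and an OR query selects those that carry at least one. A determinization keeps a subset of the possible tags of each object, and it must serve a whole workload of queries.

We measure quality by applying $\hat F$ to the set of all returned (query, object) pairs, which is micro-averaging over the workload. The *guaranteed quality* for a type of query is the infimum of $\mathrm{DET}_m$ over all datasets and all workloads of that type with $\mathrm{OPT}\ge\theta$. In the constructions below, an independently present tag is represented by an attribute with two options: the tag, and a value that no query mentions.

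**Theorem 7.** Under the pooled F-measure:

1. For workloads of single-term queries, $\mathrm{DET}_1=\mathrm{OPT}$.
2. For workloads of two-term AND queries, with $m=1$ and $0<\theta\le1/2$, the guaranteed quality lies between $\theta^2$ and $8\theta^2$.
3. For workloads of OR queries of unrestricted length and fixed $m$, the guaranteed quality is $\Theta(\theta^{1+1/m})$ as $\theta\to0$.

*Proof.* (1) Each (tag, object) pair can be kept or dropped separately.

(2) Lemma 3 gives the lower bound. For the upper bound, let $n=\lfloor\theta^{-2}\rfloor$ and $\delta=n^{-1/2}$, so that $\theta\le\delta$ and $\delta^2\le2\theta^2$. Take $n$ objects and $n$ tags. Object $o$ carries tag $o$ with certainty, and every other tag independently with probability $\delta$. The workload consists of all $\binom n2$ pairs of tags.

For each query, two objects qualify with probability $\delta$ and the others with probability $\delta^2$. The expected size of its result is $1+2\delta-2\delta^2\in[1,3/2]$. Returning the two likely objects for every query has quality at least $4\delta/(7/2)\ge\theta$.

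Suppose that a determinization keeps $s\ge1$ of the $n$ tags for object $o$. The object is returned for $\binom s2$ queries, and at most $s-1$ of these contain tag $o$. Its contribution to $p(A)$ is at most
$$\delta(s-1)+\delta^2\binom s2\le\frac12+2\delta^2\binom s2,$$
where we used $x\le(1+x^2)/2$ with $x=\delta(s-1)$. Since $\mu\ge\binom n2$, we have $n/2\le2\delta^2\mu$. Summing over the objects gives $p(A)\le2\delta^2(|A|+\mu)$, and so $\hat F(A)\le4\delta^2\le8\theta^2$.

(3) An OR workload is the query $Q(x,o)\leftarrow\mathit{Terms}(x,z),\mathit{Tags}(o,z)$, where the certain relation *Terms* lists the terms of each query $x$. The strategy of Theorem 5 leaves a certain relation unchanged, so it gives the lower bound. This query is not head-dominated. Theorem 6, with *Tags* as the uncertain relation, gives the upper bound. □

In the worst case, therefore, no improvement of Attribute-MoE can match decisions made at query time, even for two-term queries and even if the workload is known in advance.

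## 6. RELATED WORK

*Selecting an answer.* Li and Deshpande [2009] study deterministic answers that minimize the expected distance to the true answer. Nuray-Turan et al. [2012] develop this approach for the F-measure and compare it with determinized data, which is the starting point of this paper. Dembczyński et al. [2011] maximize the expected F-measure under arbitrary dependence, and Wang and Dai [2025] give fast moment approximations for independent labels. These F-measure methods can choose any answer set. In our problem the answer must be produced by running the query on stored facts.

*Determinization.* The closest problem is that of Xu et al. [2015], who compute a determinization of uncertain objects for a given query workload. Parchas et al. [2014] extract representative instances of uncertain graphs, and Feng et al. [2019] annotate a best-guess world with uncertainty information. Gupta and Sarawagi [2006] and Kumar and Ré [2011] demonstrate the value of retaining uncertainty in extraction and OCR data. MCDB [Jampani et al. 2008] evaluates queries on many sampled worlds. Kim and Pae [2026] predict output precision and recall from expected counts and show that choosing which tuples to drop is NP-hard in their model. We know of no earlier classification of queries by the gap between the best determinization and the best answer.

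*Classifications of queries.* The dichotomy of Dalvi and Suciu [2012] concerns the cost of computing probabilities, and its boundary differs from ours. The query $Q(x,y)\leftarrow R(x,z),S(z,y)$ has easily computed probabilities on tuple-independent data but suffers the largest loss. The query $Q(x)\leftarrow R(x,u),S(u,v),S'(v)$ has #P-hard probabilities but suffers none. Head domination was introduced by Kimelfeld et al. [2012] for deletion propagation, and it also governs the approximability of smallest witnesses [Hu and Sintos 2024]. Those results concern computational complexity, whereas our bounds hold regardless of computing power.

*Techniques.* Besides the tools credited in Sections 2.4 and 3.2, Theorem 6 draws on two earlier ideas. Hiding a point behind hyperplanes comes from secret sharing [Blakley 1979]. Using a gadget so that a combinatorial rectangle either fixes a hidden value or learns almost nothing about it comes from communication complexity [Göös et al. 2016].

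## 7. CONCLUSIONS AND FUTURE WORK

We determined the worst-case cost of determinization, under the pooled F-measure, for every self-join-free conjunctive query over independent relations and every fixed number of copies. The query loses nothing, a polylogarithmic factor, or a factor of order $\theta^{-1/m}$, and its syntax decides which. By Lemma 3, large relative losses occur only when the best available quality is low.

Several questions remain open. For the expected F-measure, we have not determined the order for unguarded head-dominated queries, or for the third class with $m\ge2$. The databases in Theorems 4 and 6 are very large compared with $1/\theta$, so bounds that also depend on the size of the data would be useful. Finally, Theorem 7(2) shows that reusing a relation can cause a quadratic loss even without projection, which suggests that queries with self-joins need a different criterion.
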